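# FSSS Needs Its Memory and SSS\* Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

FSSS-Minimax and SSS\* are best-first game-tree searches with the same guarantee: neither expands a leaf that alpha-beta prunes. Both store a large part of the tree. We ask whether their pruning can be had without the storage, and find opposite answers. If SSS\* expands $S$ leaves of a tree, a deterministic algorithm solves that tree with $S^{1+o(1)}$ expansions, using memory that on complete trees is polylogarithmic. In contrast, there are trees on which FSSS expands $F$ leaves while every randomized algorithm with $M$ bits of memory needs $\tilde\Omega(F^{3/2}/\sqrt M)$ expansions. A polynomial gap remains on complete trees, even where FSSS is within a constant factor of the Knuth–Moore minimum.

## 1. Introduction

Alpha-beta solves a game tree while storing a single path [Knuth and Moore, 1975]. Best-first algorithms prune more. The classical example is SSS\* [Stockman, 1979], which expands the same leaves as MTD($+\infty$) [Plaat et al., 1996]. Weinstein, Littman and Goschin [2012] introduced a rollout algorithm, FSSS-Minimax (below, FSSS), that also dominates alpha-beta. On random trees they found no significant difference between its leaf count and that of MTD($+\infty$). They noted that FSSS pays for its pruning with memory linear in the number of states visited.

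Memory has long been the main objection to best-first search. Variants such as ITERSSS\* and MemSSS\* run in whatever space is available [Bhattacharya and Bagchi, 1986, 1996]. To our knowledge, however, their guarantee in small space is only that they do no worse than alpha-beta. Plaat et al. [1996] showed experimentally that the storage needed for MTD($+\infty$) is affordable in game-playing programs. Neither result says whether the pruning depends on the storage.

This paper asks whether some algorithm with little memory can nearly match the leaf count of FSSS, or of SSS\*, on every tree. For SSS\* the answer is yes. On a complete tree with $N$ leaves, $O(\log^3N)$ words suffice, where SSS\* itself stores about $\sqrt N$. For FSSS the answer is no. Matching it within a polylogarithmic factor requires, up to a polylogarithmic factor, all the memory that it uses. This lower bound is unconditional and allows arbitrary access to the leaves.

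We first describe the setting and the two searches. We then present the small-memory algorithm and two classes of hard trees. The formal comparison follows, and the last sections cover related work, limitations and open questions.

## 2. Setting

A game tree is a finite ordered tree of max states, min states and leaves. A leaf $\ell$ has reward $R(\ell)$, and $V(s)$ is the minimax value of state $s$. The height is $h$, and each state has at most $b\ge2$ children. A tree is *complete* if the players alternate, every internal state has $b$ children, and all leaves have the same depth. Logarithms are to base 2 unless marked, and $[k]=\{1,\dots,k\}$.

An *expansion* is a query to $R$. The cost of a search is its number of expansions, **counting repeats**. We write $F$ and $S$ for the costs of FSSS and SSS\*, which never repeat an expansion.

For the upper bound, memory is measured in words. A word holds a reward, a counter or the name of a state.

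For the lower bounds we use a more generous model. A *solver with $M$ bits* knows the shape of the tree and may expand any leaf at any time. Computation, a step counter and a rereadable random string are free. Between expansions, the solver is in one of at most $2^M$ memory states. On every assignment of rewards, it must output the root value with probability at least $2/3$.

### 2.1. FSSS

FSSS keeps bounds $L(s)\le V(s)\le U(s)$. They are the minimax values obtained by setting all unexpanded leaves to $-\infty$ and to $+\infty$, respectively. Until the bounds meet at the root, it performs rollouts from the root, starting with the window $(\alpha,\beta)=(-\infty,\infty)$.

At a max state, the rollout moves to the child with the largest clipped bound $\min(\beta,U)$, breaking ties to the left. It replaces $\alpha$ by the maximum of $\alpha$ and the clipped bounds of the other children. If the result equals the clipped bound of the chosen child, it subtracts $\epsilon$. Min states are symmetric, with clipped bounds $\max(\alpha,L)$. The leaf that is reached is expanded.

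We run FSSS only on integer rewards, with $\epsilon=1/2$. So that $\infty-\epsilon$ is meaningful, $\infty$ is represented by an integer exceeding all rewards.

### 2.2. SSS\*

SSS\* keeps a list of live and solved states, each with a merit. It starts with the root live at merit $\infty$, and always processes the leftmost entry of highest merit.

- A live max state is replaced by all its children, and a live min state by its first child.
- A live leaf is expanded and becomes solved. Its merit drops to its reward if that is lower.
- A solved child of a max state solves the parent, whose other descendants are discarded.
- A solved child of a min state makes the next sibling live, or solves the parent if there is none.

New entries inherit the current merit.

We need a static description of this process. Define the *cap* $\gamma(s)$ from the top down. The root has cap $\infty$, and a child of a max state has its parent's cap. The cap of a child of a min state is the minimum of its parent's cap and the values of its left siblings.

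A *time* is a triple (merit, leaf, bit). Times are ordered by decreasing merit, then by leaf from left to right, then by bit. Let
$$\mathrm{start}(s)=(\gamma(s),\text{ leftmost leaf of }s,\ 0).$$
Define a time $\mathrm{end}(s)$ and a set of leaves $E(s)$ as follows, where $s_1,\dots,s_r$ are the children of $s$.

| $s$ | $\mathrm{end}(s)$ | $E(s)$ |
|---|---|---|
| leaf | $(\min(\gamma(s),R(s)),\,s,\,1)$ | $\{s\}$ |
| min | $\mathrm{end}(s_r)$ | $\bigcup_i E(s_i)$ |
| max | the earliest $\mathrm{end}(s_i)$ | $\{\ell\in\bigcup_iE(s_i):\mathrm{start}(\ell)<\mathrm{end}(s)\}$ |

Induction on the height gives three facts.

1. The merit of $\mathrm{end}(s)$ is $\min(\gamma(s),V(s))$.
2. $E(s)$ contains the leftmost leaf of $s$, and $\mathrm{start}(s)\le\mathrm{start}(\ell)<\mathrm{end}(s)$ for all $\ell\in E(s)$.
3. At a min state, $\mathrm{end}(s_i)<\mathrm{start}(s_{i+1})$, and these two times have the same merit.

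By the same induction, SSS\* started at $s$ with merit $\gamma(s)$ expands the leaves of $E(s)$ in order of their start times, and solves $s$ at $\mathrm{end}(s)$. Indeed, at a min state the runs of the children are concatenated. At a max state they are merged in time order and cut off when the first one ends. Hence $S=|E(\text{root})|$.

Replacing a state by a balanced binary tree of states of the same type changes neither its end nor its set $E$. For the upper bound we therefore assume that the tree is binary, with height $h'\le h\lceil\log b\rceil$.

## 3. Sketch-SSS\*

Guessing the root value and searching depth-first does not reproduce SSS\*. In the tree $\min(\max(\min(2,T),3),1)$, SSS\* expands three leaves and never enters the arbitrary subtree $T$. A left-to-right test at the true value 1 does enter $T$. Our algorithm instead keeps a coarse picture of the run of SSS\* and recomputes the details when it needs them.

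A *sketch* rooted at $u$ is a connected set of stored states, with top state $u$, together with their caps. Each stored state is one of the following:

- a *tip*, which has no stored children;
- a max state with all its children stored;
- a min state with exactly one child stored.

The *region* of a tip is the set of leaves in its subtree. The region of any other min state is the set of leaves below the left siblings of its stored child. Other max states have empty regions. The regions are disjoint.

Each stored state has a nonnegative integer *credit* $c(s)$. Its *weight* $w(s)$ is the total credit in its stored subtree. The sketch is *valid at time $\theta$* if

- its caps are correct and $\theta\le\mathrm{end}(u)$, and
- the region of each stored $s$ contains at least $c(s)$ leaves of $E(u)$ that start no later than $\theta$.

Thus credits are lower bounds on work that SSS\* really does. To *collapse* $s$ is to delete its stored descendants and make it a tip with credit $w(s)$. This preserves validity.

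In Algorithm 1, each tip $p$ has an *alarm* $a(p)$. This is a time by which SSS\*, run on $p$ alone, has either finished or done twice the work credited to $p$. The algorithm always serves the earliest alarm, and it stores more detail below a tip only when that tip accounts for a sizable share of the budget $B$.

```
Algorithm 1: Sketch-SSS*, with integer parameter D ≥ 2

Solve(G)
 1  for B = 2, 4, 8, ...
        if Advance(root, B) returns a final time, return its merit

SetAlarm(p)
 2  if c(p) = 0:          a(p) ← start(p)
 3  else if p is a leaf:  expand p;  a(p) ← end(p), marked final
 4  else:                 a(p) ← the time returned by Advance(p, 2c(p)),
                          with its mark; discard any returned sketch

Advance(u, B)
 5  if B = 1: return start(u) and the smallest sketch storing the
        leftmost leaf of u, with credit 1 there and 0 elsewhere
 6  W ← ⌈B/(2D)⌉;  θ ← start(u);  store u with credit 0;  SetAlarm(u)
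 7  loop
 8      p ← the tip with the earliest alarm;  θ ← the later of θ, a(p)
 9      if a(p) is final:
10          s ← p
            while s ≠ u and (parent(s) is max or s is a last child):
                s ← parent(s)
11          if s = u: return a(p), marked final
12          add w(s) to the credit of parent(s)
            replace the stored subtree at s by the next sibling s',
                with credit 0 and cap equal to the merit of a(p)
            SetAlarm(s')
13      else:
14          z ← max(1, 2c(p))
15          if w(u) + z − c(p) ≥ B:
                raise c(p) until w(u) = B;  return θ and the sketch
16          if z < W:  c(p) ← z;  SetAlarm(p)
17          else:  replace p by the sketch returned by Advance(p, z)
                   in it, collapse each topmost state of weight < W
                   call SetAlarm on each new tip
```

## 4. Two Classes of Synthetic Trees

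The hard trees use a feature that FSSS has and SSS\* lacks. FSSS searches the best move against the upper bound of the *second-best* move. A losing move can therefore supply a sequence of passwords that guide the search of the winning move.

Fix $k\ge2$ and a positive multiple $n$ of $k$, and let $m=nk$. Divide $[m]$ into $n$ consecutive groups of size $k$, so that $q$ lies in group $j(q)=\lceil q/k\rceil$. Put $g_q=(m+1-q)(k+2)$ for $0\le q\le m$, and $H=g_0+1$.

Choose the following independently and uniformly:

- a *true branch* $\sigma_j\in[k]$ for each group $j$;
- a number $\rho_q\in[k]$ for each $q\in[m]$;
- a permutation $\pi$ of $[m]$.

The *passwords* are $p_q=g_q+\rho_q$, so
$$g_0>p_1>g_1>p_2>\dots>p_m>g_m>0.$$
We also write $p_{m+1}=g_m$. There are three kinds of *variable*:

- the *flag* $f_{j,a}$, for $a\in[k]$, is $H$ if $a=\sigma_j$ and 0 otherwise;
- the *slot* $x_{q,a,r}$, for $a,r\in[k]$, is $H$ if $(a,r)=(\sigma_{j(q)},\rho_q)$ and 0 otherwise;
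- the *card* $y_i$, for $i\in[m]$, is $p_{\pi(i)}$.

The $m$ slots of value $H$ are the *needles*. Both classes of trees are built from
$$\mathrm{Branch}(j,a)=\min\big(f_{j,a},\ \mathrm{Lock}(q_1,a),\ g_{q_1},\ \dots,\ \mathrm{Lock}(q_k,a),\ g_{q_k}\big),$$
$$\mathrm{Group}(j)=\max\big(\mathrm{Branch}(j,1),\dots,\mathrm{Branch}(j,k)\big),$$
where $q_1<\dots<q_k$ are the members of group $j$. The children $g_q$ are called *gates*.

### 4.1. Binary Trees

Here each variable and each constant is a single leaf. $\mathrm{Lock}(q,a)$ is the tree $Z[1,k]$, where $Z[r,r]=x_{q,a,r}$ and, for $r<r'$ and $t=\lfloor(r+r')/2\rfloor$,
$$Z[r,r']=\max\big(\min(g_q+t+1,\ Z[r,t]),\ Z[t+1,r']\big).$$
The root is $\max(X,Y)$, with
$$X=\min\big(\min(g_0,\mathrm{Group}(1),\dots,\mathrm{Group}(n)),\ H\big),$$
$$Y=\min\big(\max(\min(y_1,0),\dots,\min(y_m,0),\min(g_m,0)),\ H\big).$$
Every state with more than two children is replaced by a balanced binary tree of states of its type. The height is $O(\log m)$.

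### 4.2. Complete Trees

Let $b=2k+1$, $d\ge3$ and $n=k^{d-2}$. The tree has height $2d$ and a max root. A *filler* is a complete subtree whose rewards are all equal. Any state described with fewer than $b$ children is padded on the right with fillers, of value 0 under a max state and $H$ under a min state.

Each variable now has $k$ *copies*, which are leaves. One copy, chosen independently and uniformly, is *genuine* and carries the value of the variable. The others carry $H$ for a slot, and 0 for a flag or card.

- $\mathrm{Lock}(q,a)$ is a max state of height 2. For $r\in[k]$, its $r$th child is the minimum of the leaf $g_q+r+1$ followed by the copies of $x_{q,a,r}$.
- A flag is a max state of height 2 with one child for each copy. That copy is the child's first leaf.
- A gate is a filler of height 2. Branches therefore have height 3, and groups have height 4.
- The first child $X$ of the root contains the groups in order. Above the groups, each min state has $k$ children and each max state has one. The state $X$ also has an additional first child, a filler of value $g_0$.
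- The next children of the root are $Y_1,\dots,Y_k$. Above height 1, their max states have $k$ children and their min states have one. This gives $k^d=km$ states of height 1, one of the form $\min(y,0)$ for each copy $y$ of a card. One state of height 2 receives the additional child $\min(g_m,0)$.

In both classes, the lock $q$ in a true branch has value greater than $p_q$, and a false branch has value 0. So $V(X)=g_m$, while every other child of the root has value 0. **Changing any one needle, or any one copy of a needle, to 0 changes the root value from $g_m$ to 0.**

## 5. Formal Comparison

We first show that the pruning of SSS\* survives the loss of its memory.

**Theorem 1.** *For every integer $D\ge2$ and every game tree, Sketch-SSS\* returns the root value. It makes at most $6(2S)^{1+\log_D6}$ expansions and uses $O\big(Dh\log b\,(1+\log_DS)\big)$ words.*

*By choosing $D$ separately for each call on line 1, one obtains either of the following without knowing $S$:*

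- *$S^{1+O(1/\log\log S)}$ expansions and $O(h\log b\,\log^2S)$ words;*
- *$O(S)$ expansions and $O(S^\eta h\log b)$ words, for any fixed $\eta>0$.*

We prove by induction on $B$ that Advance$(u,B)$ terminates and returns one of two things:

- $\mathrm{end}(u)$, marked final; or
- a time $\theta$ and a sketch of weight $B$ that is valid at $\theta$, in which every non-leaf tip has credit at most 1 or less than $B/D$.

For $B=1$ this follows from Fact 2, since all the stored caps equal $\gamma(u)$. For $B\ge2$, we show that three conditions hold at the top of the loop.

1. Every non-leaf tip has credit less than $W$.
2. Every tip has $a(p)\le\mathrm{end}(p)$. If the alarm is final, equality holds. Otherwise, at least $\max(1,2c(p))$ leaves of $E(p)$ start no later than $a(p)$.
3. The sketch is valid at $\theta$, and its weight is less than $B$.

They hold after line 6. We assume them at the start of an iteration.

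### 5.1. Conditions 1 and 2: Tips and Alarms

Lines 12 and 16 preserve Condition 1. Consider line 17. If $z=1$, the call returns the time $a(p)=\mathrm{start}(p)$ and a sketch whose only credit is on a leaf.

If $z\ge2$, then $p$ is not a leaf, because a leaf with positive credit has a final alarm. So $W\ge2$ and $z\le2(W-1)<B/D$. The call repeats the one that set $a(p)$. It therefore returns $a(p)$ and a sketch valid at that time. By induction, the non-leaf tips of this sketch have credit at most $1<W$ or less than $z/D<W$. Collapsing creates only tips of credit less than $W$, so Condition 1 is preserved.

It follows that **every recursive call has budget 1 or budget less than $B/D$.** Condition 2 now follows from Fact 2 on line 2, from the definition of $\mathrm{end}$ on line 3, and from the induction hypothesis on line 4. The correctness of the caps passed to these lines is checked next.

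### 5.2. Condition 3: Validity

Let $p$ be the selected tip. We claim that
$$a(p)\le\mathrm{end}(s)\quad\text{for every stored state }s.\tag{1}$$
For tips, this follows from Condition 2 and the choice of $p$. It passes upward because a max state ends when one of its children does, all of which are stored, and a min state ends no earlier than its stored child. In particular, $\theta\le\mathrm{end}(u)$ after line 8.

Suppose that $a(p)$ is final. By (1), each state reached on line 10 ends exactly at $a(p)$. So line 11 returns $\mathrm{end}(u)$, and line 12 assigns the correct cap by Fact 3. The leaves below $s$ join the region of its parent, which justifies the transfer of credit.

Suppose that $a(p)$ is not final. A start time never equals an end time. By (1), a leaf of $E(p)$ that starts no later than $a(p)$ thus starts strictly before every stored ancestor of $p$ ends. It therefore belongs to $E(u)$. With Condition 2, this justifies the new credit on lines 15 and 16. It also justifies every credit in the sketch inserted on line 17. The test on line 15 keeps the weight below $B$ whenever the loop continues.

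In a sketch returned on line 15, non-leaf tips have credit at most $\max(1,2(W-1))$, as the induction requires.

Finally, an iteration with a non-final alarm increases the weight. An iteration with a final alarm preserves the weight and decreases the number of final alarms. So the loop terminates, and the induction is complete.

### 5.3. Sketch-SSS\* and SSS\*

**Proof of Theorem 1.** A valid sketch at the root has weight at most $S$. Hence Solve stops at some $B\le2S$, and its answer is correct by Fact 1.

For memory, note that $z<2W$ on line 17. The states of weight at least $W$ in the inserted sketch therefore form a path, and at most $2h'$ new states remain after collapsing. Each execution of line 17 raises the total weight by
$$z-c(p)\ge z/2\ge B/(4D).$$
So the line is executed at most $4D$ times, and no other line enlarges the sketch. Each call thus stores $O(Dh')$ words, and the recursion has depth $O(1+\log_DB)$.

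For expansions, put $\delta=\log_D6$. We show by induction that Advance$(u,B)$ costs at most $3B^{1+\delta}$. A call with budget 1 costs nothing.

Assign each direct recursive call a charge equal to its budget, and each direct expansion a charge of 2. Then SetAlarm$(p)$ incurs a charge of at most $2c(p)$. An execution of line 16 or 17 incurs at most $z+2z$, and raises the weight by at least $z/2$. The total charge is therefore at most $6B$.

A call with budget $2\le B'<B/D$ costs at most $3B'(B/D)^\delta=B'B^\delta/2$. A direct expansion also costs at most $B^\delta/2$ per unit of charge. The total cost is at most $3B^{1+\delta}$.

Summing over the powers of two up to $2S$ gives the first claim. For the other two, use $D=1+\log B$ or $D=\lceil B^\eta\rceil$ throughout the top-level call with budget $B$. In the latter case $B^\delta\le6^{1/\eta}$. ∎

### 5.4. FSSS on the Synthetic Trees

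Call a state *open at $\alpha$* if $L\le\alpha<U$. A *test at $\alpha$* is a descent that always moves to the leftmost child open at $\alpha$.

**Lemma 2.** *Let $\alpha$ be a multiple of $\epsilon$. A rollout continues as a test at $\alpha$ if it enters either of the following:*

- *(a) an open state, with window $(\alpha,\alpha+\epsilon)$;*
- *(b) an open min state having two children with $L\le\alpha+\epsilon$, with window $(\alpha,\infty)$.*

**Proof.** All bounds are integers, so a bound above $\alpha$ is at least $\alpha+\epsilon$. At an open min state, the open children have clipped bound $\alpha$ and the others have clipped bound at least $\alpha+\epsilon$. The leftmost open child is chosen. In both cases the new $\beta$ is either $\alpha+\epsilon$, or is $\alpha$ and is then incremented. So the child receives the window $(\alpha,\alpha+\epsilon)$. Case (a) at a max state is symmetric. ∎

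**Lemma 3.** *On the binary trees, $m\le F\le m(\lceil\log k\rceil+5)+3$. On the complete trees, $F=O(b^d)$.*

**Proof.** We trace the run. The values of $\alpha$ passed by the root will be at least $g_m$ until the last stage, when $\alpha=g_m-\epsilon$.

Lemma 2 applies at every child of the root. Each child other than $X$ has a first child of value 0 and a last child that is never entered. The state $X$ has a child of value $g_m$. Its last child is entered only in the last stage, after all the others have $L>\alpha$, and remains open as long as $X$ does. So every rollout below the root is a test.

*Opening.* The children of the root are searched from left to right until their upper bounds are finite. The last is tested at $g_0$, and the others at $\infty-\epsilon$. In $X$, only the leaf or filler $g_0$ is touched. Elsewhere all the cards are read. Now $U(X)=g_0$, and the largest upper bound among the other children of the root is $p_1$.

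*Stage $q$, for $1\le q\le m$.* At the start, $U(X)=g_{q-1}$ and the largest other upper bound is $p_q$. FSSS tests $X$ at $p_q$ until $U(X)\le p_q$.

A test at $\alpha$ never passes to the right of a child of value at most $\alpha$ at a min state. Hence the true lock $q$ is untouched before this stage, and a false branch is only ever searched in its flag.

Consider the path from $X$ to gate $q$ of the true branch. At its min states, the children to the left have value greater than $p_q$, and those to the right are untouched. At its max states, the other children have value 0. The tests continue until the gate has upper bound $g_q$ and these other children have upper bound 0. At that point $U(X)=g_q$.

On the way, the true lock $q$ is searched at $p_q$. In a binary tree, $g_q+t+1>p_q$ exactly when $\rho_q\le t$. The tests thus perform a binary search for the needle, using at most $\lceil\log k\rceil+1$ expansions. In a complete tree, each child $r<\rho_q$ fails at its first leaf and child $\rho_q$ succeeds, using at most $2b$ expansions in all. Afterward the lock has $L>p_q$ and is never entered again.

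FSSS next tests, at $g_q$, the child of the root that holds the card $p_q$. It expands the 0 next to that card. The largest upper bound outside $X$ becomes $p_{q+1}$.

*Last stage.* The two largest upper bounds now equal $g_m$. The tie goes to $X$, which is tested at $g_m-\epsilon$ until $L(X)=g_m$. Every group already has $L\ge g_m$, so no group is entered. The run then ends.

*Counting.* In a binary tree, the locks cost at most $m(\lceil\log k\rceil+1)$. The flags, gates, cards and adjacent zeros cost $m$ each. Three further constants are read.

In a complete tree, the $m$ flags, $m$ true locks and $m$ true gates cost at most $2b$ each. The states holding cards cost at most $2(k^d+1)$ in total. It remains to count the other fillers.

In a filler of value $v$, a test at $\alpha\ge v$ takes the first child at every min state. A test at $\alpha<v$ takes the first child at every max state. So a zero filler of height $2i-1$ costs at most $b^{i-1}$, and any filler of height $2i$ costs at most $2b^i$.

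Outside the flags and locks, at most $2k^{d-i}$ non-filler max states have height $2i$. Above the groups, $k^{d-i-1}$ non-filler min states of $X$ have height $2i+1$. Each of these states has at most $b$ fillers. The fillers of value $H$ outside $X$ are never entered. The remaining cost is $O\big(\sum_{i\le d}k^{d-i}b^i\big)=O(b^d)$, since $k<b/2$. ∎

### 5.5. FSSS and Solvers with Bounded Memory

We now show that no solver with little memory can keep up with this run.

**Theorem 4.** *Let $k\ge2$ and $M\ge\log(kM)$ be positive integers, and let $m=k^2M$. There is a distribution of rewards on a binary tree of height $O(\log m)$ such that always $m\le F=O(m\log k)$, while every solver with $M$ bits has expected cost*
$$\Omega(km/\log m)=\tilde\Omega\big(F^{3/2}/\sqrt M\big).$$

**Theorem 5.** *Fix $d\ge3$, let $b\ge5$ be odd, and let $N=b^{2d}$. There is a distribution of rewards on the complete $b$-ary tree with $N$ leaves such that always $F=O(\sqrt N)$, while every solver with $M\ge\log N$ bits has expected cost*
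$$\Omega_d\!\left(\frac{\sqrt N}{\log b}\,\min\Big\{b,\ \frac{b^{d-2}}{M}\Big\}\right).$$

By Theorem 4, a cost of $F\,\mathrm{polylog}\,F$ requires $F/\mathrm{polylog}\,F$ bits. FSSS itself uses $F\,\mathrm{polylog}\,F$ bits on these trees, so this is tight up to the logarithms. By Theorem 5 with $d=3$, polylogarithmic memory can raise the cost from $O(N^{1/2})$ to $\tilde\Omega(N^{2/3})$ already at height 6.

To find a needle quickly, a solver must know its true branch and its password at the same moment. It can remember few true branches, and the cards come in random order. The proofs make this precise with the block method of Borodin and Cook [1982].

We use one tail bound. Suppose each of $t$ successive events has conditional probability at most $\lambda$ given the past. For an integer $v\ge6t\lambda$,
$$\Pr[\text{at least $v$ of them occur}]\le\binom tv\lambda^v\le(e/6)^v\le2^{-v}.\tag{2}$$

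**Lemma 6.** *Let a collection of secrets be independent and uniform in $[k]$, and let $\nu$ be a positive integer. An adaptive procedure makes at most $k\nu$ guesses of the form "secret $i$ equals $a$" and learns whether each is correct. It may also ask for any secret to be revealed. Except with probability $2^{-12\nu}$, at most $14\nu$ secrets are guessed correctly while still unrevealed.*

**Proof.** At most $2\nu$ secrets receive more than $k/2$ guesses. Consider a guess at an unrevealed secret that has received at most $k/2$ earlier guesses, all wrong. It is correct with conditional probability at most $2/k$. Apply (2) with $v=12\nu$. ∎

Put $\mu=M+n/k$ and $K=182\mu\lceil\log n\rceil$. Let $\kappa$ be the number of leaves per variable: 1 for the binary trees and $k$ for the complete trees. A needle is *found* when its leaf, or its genuine copy, is expanded.

**Lemma 7.** *Suppose $n\ge14\mu$. There is an integer $\tau\ge\kappa n/28$ such that any deterministic procedure making at most $\tau$ expansions, with unlimited memory, finds more than $K$ needles with probability at most $4\cdot2^{-12\mu}$.*

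**Proof.** First consider a procedure that reads at most $n\le k\mu$ variables directly. We bound three events.

(i) Fix $\rho$ and $\pi$. Reading a flag or slot can be simulated by one guess at some $\sigma_j$. By Lemma 6, except with probability $2^{-12\mu}$, the needles found lie in at most $14\mu$ groups.

(ii) Fix $\sigma$ and $\pi$. Reading a slot can be simulated by one guess at some $\rho_q$, and reading a card reveals one $\rho_q$. Except with probability $2^{-12\mu}$, at most $14\mu$ needles are found without their cards having been read.

(iii) Fix $\sigma$ and $\rho$. The index $\pi(i)$ on a newly read card is uniform over at least $m-n\ge m/2$ possibilities. It falls in a fixed set of at most $14\mu$ groups with conditional probability at most $28\mu/n$. Apply (2) with $v=168\mu\lceil\log n\rceil$, and take a union bound over the at most $n^{14\mu}$ nonempty sets. Except with probability $2^{-12\mu}$, every such set of groups receives fewer than $v$ of the cards read.

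Outside these three exceptions, at most $14\mu+v\le K$ needles are found. For the binary trees, take $\tau=n$.

For the complete trees, take $\tau=k\lfloor n/14\rfloor$. With the values of the variables fixed, an expansion can be simulated by a guess at the position of a genuine copy. Apply Lemma 6 with $\nu=\lfloor n/14\rfloor\ge\mu$. Except with probability $2^{-12\mu}$, at most $n$ distinct genuine copies are expanded.

With the positions of the genuine copies fixed instead, the procedure is one that reads variables directly. Stop it after $n$ distinct variables and apply (i)–(iii). Adding the four failure probabilities proves the lemma. ∎

**Proof of Theorems 4 and 5.** We show that for $M\ge\log n$, every solver with $M$ bits has expected cost
$$\Omega(\kappa mn/K).\tag{3}$$

Fix a tree from the distribution, and a leaf that is a needle or a copy of one. Setting that leaf to 0 changes the root value. With the same random string, the runs on the two trees agree unless that leaf is expanded. The solver therefore expands it with probability at least $1/3$. Its expected cost is thus at least $\kappa m/3$, which proves (3) if $n\le12K$. Assume from now on that $n>12K$, so that Lemma 7 applies.

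The expected number of needles found is at least $m/3$, and the number never exceeds $m$. Hence more than $m/6$ are found with probability at least $1/5$.

Fix the random string, and divide the run into blocks of $\tau$ expansions. Consider the first $t=\lfloor m/(6K)\rfloor\ge m/(12K)$ blocks. A block number and a memory state together determine a procedure of the kind in Lemma 7, independently of the rewards. There are at most $t2^M$ such procedures, and $t\le n^2\le2^{2M}$. The probability that any of them finds more than $K$ needles is at most
$$4\cdot2^{3M-12\mu}<1/10.$$

Outside this event, the first $t$ blocks find at most $m/6$ needles. So with probability at least $1/10$, the solver makes more than $t\tau$ expansions. This proves (3).

For Theorem 4, take the binary trees with $n=kM$, so that $\mu=2M$. For Theorem 5, take the complete trees, where $\kappa m=k^d$ and $n/\mu=k^{d-2}/(M+k^{d-3})$. Lemma 3 gives the bounds on $F$. ∎

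## 6. Discussion

The closest earlier work on Theorem 1 concerns memory-bounded variants of SSS\* [Bhattacharya and Bagchi, 1986, 1996; Ibaraki and Katoh, 1990]. We know of no earlier near-linear bound, in small memory, in terms of the cost of SSS\* on the same tree.

Such bounds do exist for single-agent search [Karp et al., 1986; Helmert et al., 2019; Borst et al., 2022], and we borrow the use of recursion and doubling budgets from that work. Those algorithms recover a best-first search from a single cost threshold, which the example in Section 3 shows to be insufficient here. Keeping a backed-up bound for a discarded subtree follows Korf [1993]. Huang [2015] showed that alpha-beta and MTD($+\infty$) can both be written as rollout algorithms, so the rollout form alone does not explain Theorem 4.

The Borodin–Cook method is usually applied to problems with long outputs. Hao, Huang and Liu [2026] obtain a time–space tradeoff for a collision problem with short output by letting queries play the role of outputs, as the needles do here. Hiding information at an address that must first be computed is familiar from cheat sheets [Aaronson et al., 2016]. Our lower bound adds that the windows of an existing game-tree search perform such a computation. FSSS sorts the cards and delivers each password to its lock.

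Theorem 1 also covers DUAL\*, by exchanging the players. Its proof works with any root cap $f$, and then computes $\min(f,V)$ at the root. For integer rewards this extends it to MTD($f$) [Plaat et al., 1996]. Run the algorithm with cap $f$. If it returns $f$, run the mirror image upward from $f-1$. Neither simulated process expands more leaves than MTD($f$).

The results have limits. We count expansions under a fixed move order, and we report no experiments. The exponent $1+\log_D6$ approaches 1 slowly, and Sketch-SSS\* may expand leaves that alpha-beta prunes. The hard trees are artificial. They rule out a guarantee for all trees, but do not show that FSSS needs its memory in chess or Go.

## 7. Future Work

Two quantitative questions remain. We do not know whether SSS\* can be matched with polylogarithmic overhead and polylogarithmic memory at the same time. We also do not know the true cost of matching FSSS in polylogarithmic memory. Theorem 4 shows that its exponent in $F$ is at least $3/2$. On complete trees it is at least $4/3$ by Theorem 5, and at most 2 because alpha-beta costs at most $N=O(F^2)$.
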